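\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{On the Minimax Regret of Dynamic Pricing with Covariates\\ under a Monotone Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller prices a product for $T$ periods. Mean demand is a known link function of an index that is linear in the price, and the two coefficients of this index are unknown linear functions of arbitrary covariates $x_t\in\R^d$. Wang, Talluri and Li proved an $O(\kappa d\sqrt T\log T)$ regret bound, where $\kappa$ is the ratio of the largest to the smallest slope of the link. Later work reached $\tilde O(\sqrt{dT})$ for regular links. We determine the minimax regret, up to a universal constant, when the link is only monotone and Lipschitz. Let $L$ be the Lipschitz constant times the radius of the parameter set. For $d\ge500$ and $Cd\log L\le T\le L$, the minimax regret is
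\[
\Theta\left(\sqrt{dT\,\log L\,\log\frac{T}{d\log L}}\right).
\]
This is $\Theta(\sqrt{dT}\log T)$ when $L$ is polynomial in $T$ and $d\le T^{0.99}$. Our upper bound covers all $d$, $T$ and $L$, allows adaptive covariates, and does not involve $\kappa$ in any term. It extends to discontinuous links and sparse parameters. Under the original slope condition, we also give a polynomial-time algorithm that lowers the factor $\kappa d$ to $\sqrt{\kappa d}$.
\end{abstract}

\section{Introduction}

In dynamic pricing with covariates, a seller sees a feature vector $x_t\in\R^d$, posts a price $p_t$, and observes a noisy demand with mean $g(x_t^\top\alpha^*+x_t^\top\beta^*\cdot p_t)$. The link $g$ is known and the coefficients must be learned. Regret is the revenue lost relative to a seller who knows them. The main theorem of \citet{wtl} bounds the regret by $O(\kappa d\sqrt T\log T)$ for arbitrary covariates, provided that $0<\underline g\le g'\le\bar g$. Here $\kappa=\bar g/\underline g$.

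The available guarantees for arbitrary covariates are of three kinds:
\begin{enumerate}
\item Regret $\tilde O(\kappa d\sqrt T)$ when the slope is bounded on both sides \citep{wtl}.
\item Regret $\tilde O(\sqrt{dT})$ under further regularity, such as smoothness and strict log-concavity, with constants that depend on this regularity \citep{xw24,zjy}.
\item Regret $\tilde O(d^{1/3}T^{2/3})$ without a lower bound on the slope, obtained by running the contextual bandit algorithm of \citet{fr} on a price grid.
\end{enumerate}
The conditions behind the first two are restrictive. For binary purchases, $g'$ is the density of the valuation noise. So $\kappa$ is exponential in the parameter radius for logistic noise. It is infinite for uniform noise as soon as the index can leave the support.

We remove these conditions and find the exact order of the regret without them. Our contributions are the following.
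\begin{itemize}
\item For every nondecreasing Lipschitz link, we obtain regret $O\big(\sqrt{TH\log(2+T/H)}\big)$ with $H=O(d\log(2+LT))$ (Theorem~\ref{thm:main}). The link may have flat pieces and the revenue may have many peaks. The main tool is a set of $O(\log T)$ test prices that exposes any model with a noticeably higher revenue than the current estimate.
\item We prove a lower bound of the same order for $L\ge T$ (Theorem~\ref{thm:lb}). Both logarithms are therefore necessary. In particular, the $O(\sqrt{dT\log T})$ rate known for regular links does not hold uniformly over monotone links.
\item When $\kappa<\infty$, we obtain regret $O\big(\sqrt{\kappa\min\{\kappa,\log T\}\,dT\log T}\big)$ in polynomial time (Theorem~\ref{thm:eff}). The algorithm of Theorem~\ref{thm:main}, in contrast, takes time exponential in $d$.
\end{itemize}

After reviewing related work in \S\ref{sec:lit}, we state the model in \S\ref{sec:model}. The main algorithm is in \S\ref{sec:main}, the efficient one in \S\ref{sec:eff}, and the lower bound in \S\ref{sec:lb}. We conclude in \S\ref{sec:con}. All proofs are in Appendix~\ref{app}.

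\subsection{Literature Review}\label{sec:lit}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Paper & Regret Bound & Covariates & Key Assumptions\\
\midrule
\citet{bk} & $\tilde O(s\sqrt T)$ & i.i.d. & Sparsity $s$, regular link\\
\citet{wtl} & $O(\kappa d\sqrt T\log T)$ & Adver. & $\kappa<\infty$\\
\citet{xw24} & $O(\sqrt{dT\log T})$ & Adver. & Binary, $C^2$, strictly log-concave\\
\citet{zjy} & $\tilde O(\sqrt{dT})$ & i.i.d. & Smooth link, $\kappa<\infty$\\
\midrule
Theorems~\ref{thm:main} and \ref{thm:lb} & $\Theta(\sqrt{dT}\log T)$ & Adver. & Monotone Lipschitz link\\
Theorem~\ref{thm:eff}(a) & $O(\sqrt{\kappa dT}\log T)$ & Adver. & $\kappa<\infty$ (polynomial time)\\
\bottomrule
\end{tabular}
\caption{Bounds for a known link and covariate-dependent price sensitivity. ``Adver.'' means adversarial. The $\Theta$ entry is for $T\le L\le T^{O(1)}$ and $500\le d\le T^{0.99}$.}
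\end{table}

The demand model is due to \citet{bk}. Besides \citet{wtl}, the closest papers are \citet{xw24} and \citet{zjy}, which both prove $\Omega(\sqrt{dT})$ lower bounds. The former perturbs the greedy price and relies on the regret being quadratic in the estimation error. The latter also obtains $\tilde O(\sqrt{dT})$ for adversarial covariates under an additional condition on the link. For linear demand with i.i.d.\ covariates, \citet{chai} give conditions under which the regret is dimension-free over long horizons. Irregular demand curves have mostly been studied when the curve is unknown, and the rate is then $T^{2/3}$ \citep{kl,xw26}.

In logistic bandits, self-concordance moves $\kappa$ to a lower-order term \citep{faury}, but a general monotone link has no such property. Nor can one simply treat a fine price grid as a generic linear bandit: with adaptive features and at least $d$ actions, that problem has regret $\Omega(d^{3/4}\sqrt T)$ for $T\ge d^2$ \citep{jin}.

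We borrow several tools. The reduction to online regression by inverse gap weighting comes from \citet{al} and \citet{fr}. Our estimator combines exponential weights \citep{vovk} with the centerpoint theorem \citep{rado}. Predicting with a central hypothesis is a classical idea \citep{mt}, and working in the plane of $(x_t^\top\alpha,x_t^\top\beta)$ follows the Thompson sampling algorithm of \citet{wtl}. Our lower bound uses an uninformative safe action, as in apple tasting \citep{hll}. It repeats a hard instance at successively finer precisions, in the spirit of \citet{lwz}. The main new ingredients are Lemmas~\ref{lem:test} and~\ref{lem:base}.

\section{Problem Setup}\label{sec:model}

In period $t=1,\dots,T$, the seller observes $x_t\in\mathcal X\subset\R^d$, chooses $p_t$, and observes
\[
D_t=g(x_t^\top\alpha^*+x_t^\top\beta^*\cdot p_t)+\epsilon_t .
\]
The covariate $x_t$ may depend on $\theta^*=(\alpha^*,\beta^*)$ and on everything that happened before period $t$. We write $z_t=(x_t,p_tx_t)$, $(a_t^*,b_t^*)=(x_t^\top\alpha^*,x_t^\top\beta^*)$ and $f_t(p)=g(a_t^*+b_t^*p)$. The seller knows $g$, $T$ and the constants below.

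\begin{assumption}[Boundedness]\label{as:b}
(a) $\theta^*\in\Theta=\{\theta\in\R^{2d}:\|\theta\|_2\le\bar\theta\}$. (b) Prices lie in $[\underline p,\bar p]$, where $0\le\underline p<\bar p$. For all such prices and all $x\in\mathcal X$, (c) $0\le g(x^\top\alpha^*+x^\top\beta^*\cdot p)\le\bar D$ and (d) $\|(x,px)\|_2\le1$.
\end{assumption}

\begin{assumption}[Monotone Link]\label{as:g}
The link $g:\R\to\R$ is nondecreasing and $\bar g$-Lipschitz.
\end{assumption}

\begin{assumption}[Demand Shock]\label{as:e}
Let $\mathcal F_t$ contain everything up to and including the choice of $p_t$. Then $\E[\epsilon_t|\mathcal F_t]=0$ and $\E[e^{s\epsilon_t}|\mathcal F_t]\le e^{\bar\sigma^2s^2/2}$ for all $s\in\R$.
\end{assumption}

Assumptions~\ref{as:b} and~\ref{as:e} are those of \citet{wtl}. We make explicit that prices and mean demand are nonnegative, which their proofs use to bound one period's regret by $\bar p\bar D$. Assumption~\ref{as:g} drops their differentiability and their lower bound on $g'$. A link given only on the interval of reachable indices can be extended by constants. Throughout,
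\[
L=\bar g\bar\theta,\qquad V=\bar D^2+\bar\sigma^2 .
\]

\paragraph{Performance measure.} Let $r(p;a,b)=p\,g(a+bp)$ and $r^*(a,b)=\sup_{p\in[\underline p,\bar p]}r(p;a,b)$. The regret of a possibly randomized policy is
\[
\mathrm{Reg}_T=\E\sum_{t=1}^T\big[r^*(a_t^*,b_t^*)-r(p_t;a_t^*,b_t^*)\big].
\]

\section{Parameter Estimation and Test-Set Pricing}\label{sec:main}

If $g$ has flat pieces, $\theta^*$ need not be identifiable, so confidence ellipsoids are unavailable. We ask only for estimates $(\hat a_t,\hat b_t)$, computed before $p_t$ is drawn, that predict demand at the posted prices:
\begin{equation}\label{eq:budget}
\E\sum_{t=1}^T\big(g(\hat a_t+\hat b_tp_t)-f_t(p_t)\big)^2\le\Gamma .
\end{equation}
We first construct such estimates and then turn them into prices.

\subsection{Centerpoint Estimator and its Properties}

For this estimator and in Algorithm~\ref{alg:main}, we truncate $g$ to $[0,\bar D]$. This preserves the true demand and all assumptions. Given a finite set $\Theta_0$, define probability weights on it by
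\begin{equation}\label{eq:w}
w_t(\theta)\propto\exp\Big(-\frac1{4V}\sum_{s<t}\big(g(z_s^\top\theta)-D_s\big)^2\Big).
\end{equation}
The usual prediction averages the demand curves under $w_t$. That average is no longer of the form $g(a+bp)$, and our pricing rule needs this form. We use instead the centerpoint theorem \citep{rado}: for every finitely supported probability measure on $\R^2$, there is a point such that each closed half-plane containing it has mass at least $1/3$. Let $(\hat a_t,\hat b_t)$ be such a point for the law of $(x_t^\top\alpha,x_t^\top\beta)$ under $(\alpha,\beta)\sim w_t$.

\begin{proposition}\label{prop:est}
Let $g$ be nondecreasing and let Assumptions~\ref{as:b}(b,c) and~\ref{as:e} hold. Fix any pricing rule. Suppose that $1+\log|\Theta_0|\le H$ and that some $\theta^\circ\in\Theta_0$ satisfies
\begin{equation}\label{eq:approx}
\E\sum_{t=1}^T\big(g(z_t^\top\theta^\circ)-f_t(p_t)\big)^2\le V.
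\end{equation}
Then \eqref{eq:budget} holds with $\Gamma=48VH$.
\end{proposition}

\subsection{Test-Set Pricing}

Fix an integer $J\ge3$ and put $\xi=2^{-J}$. We use the geometric grid $q_i=q_0\omega^i$, $0\le i\le N$, where
\[
q_0=\max\{\underline p,\xi\bar p\},\qquad N=\lceil\xi^{-1}\log(\bar p/q_0)\rceil,\qquad \omega=(\bar p/q_0)^{1/N}\le e^\xi .
\]
Given an estimate $(\hat a,\hat b)$, let $\hat R_i=r(q_i;\hat a,\hat b)$. Let $\hat\imath$ attain $\hat R^*=\max_i\hat R_i$, and let $G_i=\hat R^*-\hat R_i$. The \emph{scales} are $m=1,2,4,\dots,m_*$, where $m_*=2^{J-3}$. For each scale define
\[
\mathcal N_m=\{0\le j\le N-8m:\ \hat R_j\ge\omega^{-4m}\hat R^*\},\qquad
W_m(j)=\{j,j+m,\dots,j+8m\}\cap[0,N].
\]
The \emph{test set} $S$ consists of $\hat\imath$, the multiples of $m_*$ in $[0,N]$, and, for each scale $m$, the three windows
\[
W_m(N-8m),\qquad W_m(\min\mathcal N_m),\qquad W_m(\max\mathcal N_m).
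\]
The last two are omitted if $\mathcal N_m$ is empty. Since $N/m_*=8\xi N\le6J+1$, we have $|S|\le 6J+3+27(J-2)\le33J$.

\begin{lemma}\label{lem:test}
Let $g$ be nondecreasing, and let $(a,b)$ be such that $R_i=r(q_i;a,b)\ge0$ for all $i$. Put $R^*=\max_iR_i$. If $R^*>\omega^2\hat R^*$, then some $s\in S$ satisfies
\[
R^*-\hat R_s\le25\,(R_s-\hat R_s).
\]
\end{lemma}

Two facts drive the lemma. First, two affine indices cross at most once. So a rightward shift of the demand curve at the true optimum persists on one whole side of it, and reaches an extreme near-optimal price. Second, the estimated demand must fall just beyond a near-optimal price, since otherwise a higher price would earn more than $\hat R^*$. A horizontal shift is visible there. In this way optimality supplies the slope that $\underline g$ supplied before.

We post $q_s$ with probability
\begin{equation}\label{eq:igw}
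\nu(s)=\frac1{33J+\gamma G_s}\quad(s\in S\setminus\{\hat\imath\}),\qquad \nu(\hat\imath)=1-\sum_{s\in S\setminus\{\hat\imath\}}\nu(s).
\end{equation}

\begin{proposition}\label{prop:red}
Let $g$ be nondecreasing and let Assumption~\ref{as:b}(b,c) hold. Suppose prices follow \eqref{eq:igw} with $\gamma=\bar p^{-1}\sqrt{JT/\Gamma}$, and the estimates satisfy \eqref{eq:budget}. Then
\[
\mathrm{Reg}_T\le224\,\bar p\sqrt{JT\Gamma}+3\xi\bar p\bar DT .
\]
\end{proposition}

\begin{algorithm}[ht]
\caption{Test-Set Pricing}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} A finite set $\Theta_0$ and a number $H\ge1+\log|\Theta_0|$.
\STATE Set $J=3+\lceil\frac12\log_2(1+T/H)\rceil$ and $\gamma=\bar p^{-1}\sqrt{JT/(48VH)}$.
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$. Compute the weights \eqref{eq:w} and the centerpoint $(\hat a_t,\hat b_t)$.
\STATE Build the test set of $(\hat a_t,\hat b_t)$, draw $p_t$ by \eqref{eq:igw}, and observe $D_t$.
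\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret Upper Bound]\label{thm:main}
Let Assumptions~\ref{as:b}--\ref{as:e} hold. Take $\Theta_0$ to be a smallest $\bar g^{-1}\sqrt{V/T}$-net of $\Theta$, and $H=1+2d\log(1+2L\sqrt{T/V})$. For any covariates, Algorithm~\ref{alg:main} satisfies
\[
\mathrm{Reg}_T\le1600\,\bar p\sqrt{VJHT}=O\Big(\bar p\sqrt{V\,TH\log(2+T/H)}\Big).
\]
\end{theorem}

The bound in Theorem~1 of \citet{wtl} has order $\bar p\,(L+\kappa\bar\sigma\sqrt{d\log T})\sqrt{dT\log T}+\bar p\bar D$. Theorem~\ref{thm:main} saves a factor $\sqrt d$, eliminates $\kappa$, and moves $L$ inside a logarithm. The Lipschitz constant enters only through the size of the net, which gives two extensions.

\begin{corollary}\label{cor}
Regret $1600\,\bar p\sqrt{VJHT}$ is also achievable after either of the following changes to the assumptions.
\begin{itemize}
\item[(a)] The link is any nondecreasing function, possibly discontinuous, while $\underline p=0$ and $x^\top\beta^*\le-\underline b$ on $\mathcal X$ for a known $\underline b>0$. Here $H=1+2d\log\big(1+2^{13}T^2\bar\theta/(\underline b\bar p)\big)$.
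\item[(b)] The vector $\theta^*$ has at most $s$ nonzero entries for a known $s$, and Assumption~\ref{as:b}(d) is weakened to $\|(x,px)\|_\infty\le1$. Here $H=1+s\log\big(2d(1+2L\sqrt{sT/V})\big)$.
\end{itemize}
\end{corollary}

Part (a) covers valuation noise with atoms. Part (b) shows that, computation aside, sparse pricing needs neither i.i.d.\ covariates nor an eigenvalue condition.

\section{Online Newton-Based Pricing}\label{sec:eff}

The net in Algorithm~\ref{alg:main} is exponentially large. Here we restore the slope condition of \citet{wtl} and replace the net by a single parameter vector.

\subsection{Algorithm}

We use the standard online Newton estimator for generalized linear models \citep{hak,jun,fr}, without truncating $g$. Set $\theta_1=0$, $M_0=2\kappa I_{2d}$, $M_t=M_{t-1}+z_tz_t^\top$, and
\[
\theta_{t+1}=\mathrm{Proj}_{\Theta}^{M_t}\Big(\theta_t-\underline g^{-1}\big(g(z_t^\top\theta_t)-D_t\big)M_t^{-1}z_t\Big).
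\]
The projection is in the norm $\|v\|_{M_t}=\sqrt{v^\top M_tv}$. For $\theta_t=(\alpha_t,\beta_t)$, the estimate is $(\hat a_t,\hat b_t)=(x_t^\top\alpha_t,x_t^\top\beta_t)$. Let
\[
J=3+\lceil\log_2T\rceil,\qquad\Gamma=4L^2+4\kappa\bar\sigma^2d\log(1+T/d).
\]
Prices follow one of two rules.
\begin{itemize}
\item[(a)] Use \eqref{eq:igw} with $\gamma$ as in Proposition~\ref{prop:red}.
\item[(b)] Use a reweighted spanner, following \citet{zhu}. Put $\gamma=\bar p^{-1}\sqrt{T/(\kappa\Gamma)}$ and $y_i=(1,q_i)/\sqrt{1+\gamma G_i}$. Let $s_1,s_2$ maximize $|\det(y_{s_1},y_{s_2})|$. Post $q_{s_j}$ with probability $1/(2+2\gamma G_{s_j})$ for $j=1,2$, and $q_{\hat\imath}$ otherwise.
\end{itemize}
The grid has $O(T\log T)$ points, so each period takes time polynomial in $d$ and $T$.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:eff}
Let Assumptions~\ref{as:b}--\ref{as:e} hold. Suppose $0<\underline g\le g'\le\bar g$ at every index $(x,px)^\top\theta$ with $x\in\mathcal X$, $p\in[\underline p,\bar p]$ and $\theta\in\Theta$. Then, for any covariates,
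\[
\mathrm{Reg}_T\le224\,\bar p\sqrt{JT\Gamma}+\bar p\bar D\ \text{ under (a)},\qquad
\mathrm{Reg}_T\le5\,\bar p\sqrt{\kappa T\Gamma}+\bar p\bar D\ \text{ under (b)}.
\]
\end{theorem}

Rule (a) divides both leading terms of the bound of \citet{wtl} by $\sqrt d$ and replaces $\kappa$ by $\sqrt\kappa$. Rule (b) only combines known tools. We include it because, for constant $\kappa$, it recovers the $O(\sqrt{dT\log T})$ rate of \citet{xw24} without their shape conditions.

\section{Minimax Optimality}\label{sec:lb}

Theorem~\ref{thm:main} contains two logarithms. One counts the digits of $\theta^*$ that matter, and the other counts the scales in the test set. The next theorem shows that every policy pays for their product.

\begin{theorem}[Regret Lower Bound]\label{thm:lb}
There are universal constants $c,C>0$ such that the following holds whenever $d\ge500$, $L\ge T\ge2$ and $T\ge Cd\log L$. Let prices lie in $[0,1]$ and let demand be Bernoulli. There is a smooth $\bar g$-Lipschitz link with derivative bounded away from zero such that every policy has
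\[
\mathrm{Reg}_T\ge c\sqrt{dT\,\log L\,\log\frac T{d\log L}}
\]
for some $\theta^*$ and some fixed sequence $x_1,\dots,x_T$ satisfying Assumption~\ref{as:b} with $\bar D=1$.
\end{theorem}

In this range, with $\bar p=\bar D=\bar\sigma=1$, Theorem~\ref{thm:main} has $H=\Theta(d\log L)$. The two theorems therefore match up to a universal constant. The hard link satisfies the assumptions of \citet{wtl}, with a very large $\kappa$.

The core of the proof is a problem of constant dimension with regret $\Omega(\sqrt n\log n)$ over $n$ periods. Let $Q$ be a large integer and $n=Q^{30}$. Let $u_1,\dots,u_n$ enumerate $\{1/Q,2/Q,\dots,1\}^{30}$. Define
\[
K=\lfloor\log_4Q\rfloor,\qquad\rho=K/\sqrt n,\qquad\mu_k=4^{-k}Q^{-5},\qquad\tau_k=\rho/\mu_k\qquad(0\le k<K).
\]
Then $Q^{-6}\le\mu_k\le Q^{-5}$ and $\tau_k=4^k\tau_0\le KQ^{-9}$. With $y_+=\max\{y,0\}$, the link is the $1$-Lipschitz function
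\[
g_0(y)=\min\Big\{\tfrac34,\ \tfrac12+3\tau_0\min\{y_+,y_+^{1/4}\}\Big\}.
\]
Demand in period $t$ is Bernoulli with mean $g_0(y_t(p_t))$, where the index $y_t$ is drawn from the following \emph{base prior}. With probability $1/2$, $y_t\equiv0$ for all $t$; we call this the null. Otherwise, draw $k\in\{0,\dots,K-1\}$ and $v=(v_0,v')\in[-1,31]\times[0,1]^{30}$ uniformly and independently, and set
\begin{equation}\label{eq:index}
y_t(p)=4^{4k}\left[\frac{1-p}{\tau_k}\left(1-\frac{(u_t^\top v'-v_0)^2}{\mu_k^2}\right)-1\right].
\end{equation}

\begin{lemma}\label{lem:base}
There is a universal $c_0>0$ such that, for all large $Q$, every policy has expected regret at least $c_0K\sqrt n$ under the base prior.
\end{lemma}

Under the null, the price $1$ is optimal. Under scale $k$, the customers in a hidden slab of width $2\mu_k$ respond to discounts larger than $\tau_k$. The seller must split its experiments among $K$ scales, and needs about $K$ bits of evidence at the right scale to locate the slab. The delicate point is that partial evidence must not help it to target later experiments.

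\section{Conclusion}\label{sec:con}

Monotonicity of the link, together with the structure of revenue, is enough for $\tilde O(\sqrt{dT})$ regret under arbitrary covariates. For $L\ge T$ we have found the minimax regret up to a constant. Two questions remain open: the exact logarithmic factors when $L$ is small and $\kappa$ is unbounded, and whether a polynomial-time algorithm can avoid $\kappa$ entirely.

\begin{thebibliography}{99}\small
\bibitem[Abe and Long(1999)]{al} Abe N, Long PM (1999) Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}.
\bibitem[Ban and Keskin(2021)]{bk} Ban GY, Keskin NB (2021) Personalized dynamic pricing with machine learning: High-dimensional features and heterogeneous elasticity. \emph{Management Science} 67(9).
\bibitem[Chai et~al.(2024)]{chai} Chai J, Duan Y, Fan J, Wang K (2024) Localized exploration in contextual dynamic pricing achieves dimension-free regret. arXiv:2412.19252.
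\bibitem[Faury et~al.(2020)]{faury} Faury L, Abeille M, Calauz\`enes C, Fercoq O (2020) Improved optimistic algorithms for logistic bandits. \emph{ICML}.
\bibitem[Foster and Rakhlin(2020)]{fr} Foster DJ, Rakhlin A (2020) Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}.
\bibitem[Hazan et~al.(2007)]{hak} Hazan E, Agarwal A, Kale S (2007) Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning} 69.
\bibitem[Helmbold et~al.(2000)]{hll} Helmbold DP, Littlestone N, Long PM (2000) Apple tasting. \emph{Information and Computation} 161(2).
\bibitem[Jin(2026)]{jin} Jin T (2026) Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
\bibitem[Jun et~al.(2017)]{jun} Jun KS, Bhargava A, Nowak R, Willett R (2017) Scalable generalized linear bandits: Online computation and hashing. \emph{NeurIPS}.
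\bibitem[Kleinberg and Leighton(2003)]{kl} Kleinberg R, Leighton T (2003) The value of knowing a demand curve: Bounds on regret for online posted-price auctions. \emph{FOCS}.
\bibitem[Li et~al.(2019)]{lwz} Li Y, Wang Y, Zhou Y (2019) Nearly minimax-optimal regret for linearly parameterized bandits. \emph{COLT}.
\bibitem[Maass and Tur\'an(1994)]{mt} Maass W, Tur\'an G (1994) How fast can a threshold gate learn? \emph{Computational Learning Theory and Natural Learning Systems}, vol.~1.
\bibitem[Rado(1946)]{rado} Rado R (1946) A theorem on general measure. \emph{J. London Math. Soc.} 21.
\bibitem[Vovk(1990)]{vovk} Vovk V (1990) Aggregating strategies. \emph{COLT}.
\bibitem[Wang et~al.(2021)]{wtl} Wang H, Talluri K, Li X (2021) On dynamic pricing with covariates. arXiv:2112.13254. Published in \emph{Operations Research}, 2025.
\bibitem[Xu and Wang(2024)]{xw24} Xu J, Wang YX (2024) Pricing with contextual elasticity and heteroscedastic valuation. \emph{ICML}. arXiv:2312.15999.
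\bibitem[Xu and Wang(2026)]{xw26} Xu J, Wang YX (2026) Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609.
\bibitem[Zhao et~al.(2024)]{zjy} Zhao Z, Jiang F, Yu Y (2024) Contextual dynamic pricing: Algorithms, optimality, and local differential privacy constraints. arXiv:2406.02424.
\bibitem[Zhu et~al.(2022)]{zhu} Zhu Y, Foster DJ, Langford J, Mineiro P (2022) Contextual bandits with large action spaces: Made practical. \emph{ICML}.
\end{thebibliography}

\appendix
\section{Appendix for Proofs}\label{app}

\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Put $\eta=1/(4V)$ and $\Delta_t(\theta)=g(z_t^\top\theta)-f_t(p_t)$, so that $|\Delta_t(\theta)|\le\bar D$. The loss $\ell_t(\theta)=\Delta_t(\theta)^2-2\Delta_t(\theta)\epsilon_t$ differs from the squared loss in \eqref{eq:w} by a term independent of $\theta$. By Assumption~\ref{as:e} and $e^{-y}\le1-y/2$ on $[0,1]$,
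\[
\E[e^{-\eta\ell_t(\theta)}|\mathcal F_t]\le e^{-\eta(1-2\eta\bar\sigma^2)\Delta_t(\theta)^2}\le e^{-\eta\Delta_t(\theta)^2/2}\le1-\eta\Delta_t(\theta)^2/4 .
\]
Let $\Phi_t=\sum_{\theta\in\Theta_0}\exp(-\eta\sum_{s\le t}\ell_s(\theta))$. Then $\Phi_t/\Phi_{t-1}=\sum_\theta w_t(\theta)e^{-\eta\ell_t(\theta)}$. Keeping only the term $\theta^\circ$ on the left, and using Jensen's inequality on the right, gives
\[
-\eta\,\E\sum_t\Delta_t(\theta^\circ)^2\le\E\log\Phi_T\le\log|\Theta_0|-\frac\eta4\,\E\sum_t\sum_\theta w_t(\theta)\Delta_t(\theta)^2 .
\]
Hence $\E\sum_t\sum_\theta w_t(\theta)\Delta_t(\theta)^2\le16V\log|\Theta_0|+4V\le16VH$.

Let $\hat\Delta_t=g(\hat a_t+\hat b_tp_t)-f_t(p_t)$, and suppose $\hat\Delta_t\ge0$. The half-plane $\{(a,b):a+bp_t\ge\hat a_t+\hat b_tp_t\}$ has mass at least $1/3$, and on it $\Delta_t(\theta)\ge\hat\Delta_t$ by monotonicity. If $\hat\Delta_t<0$, use the opposite half-plane. In both cases $\hat\Delta_t^2\le3\sum_\theta w_t(\theta)\Delta_t(\theta)^2$.
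\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
The hypotheses imply $R^*>\hat R^*$. If $R^*=0$ or $b\ge0$, then $R_N=R^*$, and $s=N\in S$ works. So assume $R^*>0$ and $b<0$. Write $F_j=g(a+bq_j)$, which is nonincreasing in $j$, and $\hat F_j=g(\hat a+\hat bq_j)$. Fix $i$ with $R_i=R^*$, so that $F_i>0$.

Call a scale $m$ \emph{covered} if some grid index $j\in[i-m,i]$ has $\hat F_j\ge\omega^{-m}F_i$. Such an index satisfies $\hat R_j\ge\omega^{-2m}R^*$, so the scale $1$ is not covered. Let $m$ be the largest scale that is not covered, and put $\lambda=\omega^m\in(1,e^{1/8}]$. It suffices to find $s\in S$ with
\begin{equation}\label{eq:star}
R_s\ge\lambda^{-7}R^*\qquad\text{and}\qquad\hat R_s\le\lambda^{-1/2}R_s .
\end{equation}
Indeed, \eqref{eq:star} gives
\[
\frac{R^*-R_s}{R_s-\hat R_s}\le\frac{\lambda^7-1}{1-\lambda^{-1/2}}\le\frac{e^{7/8}-1}{1-e^{-1/16}}<24,
\]
because the middle expression is increasing in $\lambda$.

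\emph{Case 1: some $s\in S$ lies in $[i-m,i]$.} Then $F_s\ge F_i$, so $R_s\ge\lambda^{-1}R^*$. As $m$ is not covered, $\hat F_s<\lambda^{-1}F_i\le\lambda^{-1}F_s$. Thus \eqref{eq:star} holds.

\emph{Case 2: $S\cap[i-m,i]=\emptyset$.} Since $S$ contains all multiples of $m_*$, including $0$, we have $m<m_*$ and $i>m$. No window $W_m(j)$ used in $S$ can have $j\le i\le j+8m$, because it would meet $[i-m,i]$. Applied to $W_m(N-8m)$, this gives $i<N-8m$.

The scale $2m$ is covered, so some $j\in[i-2m,i]$ has $\hat R_j\ge\lambda^{-4}R^*$. Therefore
\begin{equation}\label{eq:near}
\hat R^*\ge\lambda^{-4}R^*>0\qquad\text{and}\qquad j\in\mathcal N_m .
\end{equation}
Let $j_-=\min\mathcal N_m$ and $j_+=\max\mathcal N_m$. Then $j_-\le i\le j_++2m$. The observation about windows now forces
\[
j_-+8m<i<j_+ .
\]
As $m$ is not covered, $\hat F_{i-m}<F_i$. Since $g$ is nondecreasing, the affine function $p\mapsto(a+bp)-(\hat a+\hat bp/\lambda)$ is positive at $q_i$. It is therefore positive for all $p\le q_i$ or for all $p\ge q_i$. Take $s_0=j_-$ in the first case and $s_0=j_+$ in the second, and put $s_k=s_0+km\in S$. Then $F_{s_k}\ge\hat F_{s_{k-1}}$, that is,
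\begin{equation}\label{eq:shift}
R_{s_k}\ge\lambda\hat R_{s_{k-1}}\qquad(k=1,\dots,8).
\end{equation}
Let $k\le8$ be the first index with $\hat R_{s_k}\le\lambda^{1/2}\hat R_{s_{k-1}}$. It exists, since otherwise $\hat R_{s_8}>\lambda^4\hat R_{s_0}\ge\hat R^*$. By minimality and \eqref{eq:near},
\[
\hat R_{s_{k-1}}\ge\hat R_{s_0}\ge\lambda^{-4}\hat R^*\ge\lambda^{-8}R^*.
\]
Together with \eqref{eq:shift}, these inequalities give \eqref{eq:star} for $s=s_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
Fix a period, condition on everything before the price is drawn, and take $(a,b)=(a_t^*,b_t^*)$. First,
\begin{equation}\label{eq:disc}
r^*(a,b)-R^*\le\xi\bar p\bar D .
\end{equation}
To see this, note that $q_N=\bar p$ is optimal if $b\ge0$. If $b<0$, rounding a price $p\ge q_0$ down to the grid retains a fraction $\omega^{-1}\ge1-\xi$ of its revenue. A feasible price $p<q_0$ earns at most $\xi\bar p\bar D$.

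Let $\mathcal E=\sum_s\nu(s)(R_s-\hat R_s)^2$. We decompose
\begin{equation}\label{eq:dec}
R^*-\sum_s\nu(s)R_s=(R^*-\hat R^*)+\sum_s\nu(s)G_s+\sum_s\nu(s)(\hat R_s-R_s).
\end{equation}
The second term is at most $33J/\gamma$. The third is at most $\sqrt{\mathcal E}\le1/\gamma+\gamma\mathcal E/4$. If $R^*\le\omega^2\hat R^*$, the first is at most $2\xi\bar p\bar D$. Otherwise take $s$ from Lemma~\ref{lem:test}. Since $|S|\le33J$, the bound $\nu(s)\ge1/(33J+\gamma G_s)$ holds for $s=\hat\imath$ too. Hence
\[
R^*-\hat R^*+G_s\le25\sqrt{(33J+\gamma G_s)\mathcal E}\le\frac{33J}\gamma+G_s+\frac{625}4\gamma\mathcal E .
\]
So the regret of the period is at most $67J/\gamma+157\gamma\mathcal E+3\xi\bar p\bar D$. By \eqref{eq:budget}, the expectations of $\mathcal E$ sum to at most $\bar p^2\Gamma$. Substituting $\gamma$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
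By the volume argument, $\Theta$ has a $\varrho$-net with at most $(1+2\bar\theta/\varrho)^{2d}$ points. For $\varrho=\bar g^{-1}\sqrt{V/T}$ this gives $1+\log|\Theta_0|\le H$. The net point nearest to $\theta^*$ satisfies \eqref{eq:approx}, by Assumptions~\ref{as:b}(d) and~\ref{as:g}. Apply Propositions~\ref{prop:est} and~\ref{prop:red}, and use $224\sqrt{48}<1552$ and $3\xi\bar DT\le\sqrt{VHT}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Put $h=2^{-12}\bar p/T^2$ and let $\Theta_0$ be a smallest $\underline bh$-net of $\Theta$. After observing $x_t$, multiply the whole grid by $\omega^{-U_t}$, where $U_t$ is a fresh uniform variable on $[0,1]$. Lemma~\ref{lem:test} holds for any geometric grid with ratio $\omega$. Inequality \eqref{eq:disc} still follows by rounding down, because $b_t^*<0$. So it remains to check \eqref{eq:approx}.

The function $f_t:\R\to[0,\bar D]$ is nonincreasing. For the nearest net point $\theta^\circ$, both $g(z_t^\top\theta^\circ)$ and $f_t(p_t)$ lie in $[f_t(p_t+h),f_t(p_t-h)]$. The shifted grid points range over disjoint intervals. Each has density $1/(p\log\omega)\le4/(\xi^2\bar p)$ on its interval, because $p\ge\xi\bar p/2$ and $\log\omega\ge\xi/2$. Bounding the error at $p_t$ by the sum over the grid gives
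\[
\E\big(g(z_t^\top\theta^\circ)-f_t(p_t)\big)^2\le\frac{4\bar D}{\xi^2\bar p}\,\E\int_\R\big[f_t(p-h)-f_t(p+h)\big]dp\le\frac{8h\bar D^2}{\xi^2\bar p}\le\frac VT .
\]
The last step uses $\xi^2\ge2^{-9}/T$.

(b) For each of the at most $(2d)^s$ supports of size $s$, take a smallest $\bar g^{-1}\sqrt{V/(sT)}$-net of the corresponding $s$-dimensional ball. Let $\Theta_0$ be their union. For $\theta^\circ$ and $\theta^*$ on a common support, $|z_t^\top(\theta^\circ-\theta^*)|\le\sqrt s\,\|\theta^\circ-\theta^*\|_2$. So \eqref{eq:approx} holds.
\end{proof}

\subsection{Proofs for Section~\ref{sec:eff}}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Put $e_t=z_t^\top(\theta_t-\theta^*)$, $\Delta_t=g(z_t^\top\theta_t)-f_t(p_t)$ and $\Psi_t=\|\theta_t-\theta^*\|_{M_{t-1}}^2$. The reachable indices form an interval, so $\underline ge_t^2\le\Delta_te_t$ and $\Delta_t^2\le\bar g\Delta_te_t$. Projection does not increase the distance to $\theta^*$, so
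\[
\Psi_{t+1}\le\Psi_t+e_t^2-2\underline g^{-1}(\Delta_t-\epsilon_t)e_t+\underline g^{-2}(\Delta_t-\epsilon_t)^2\|z_t\|_{M_t^{-1}}^2 .
\]
Using $\|z_t\|^2_{M_t^{-1}}\le1/(2\kappa)$ and $\E[\epsilon_t^2|\mathcal F_t]\le\bar\sigma^2$, we get
\[
\E[\Psi_{t+1}|\mathcal F_t]\le\Psi_t-\frac{\Delta_te_t}{2\underline g}+\frac{\bar\sigma^2}{\underline g^2}\|z_t\|^2_{M_t^{-1}} .
\]
We have $\Psi_1\le2\kappa\bar\theta^2$. Also $\|z_t\|^2_{M_t^{-1}}=1-\det M_{t-1}/\det M_t$, so these terms sum to at most $\log(\det M_T/\det M_0)\le2d\log(1+T/d)$. Summing over $t$ gives $\bar g\,\E\sum_t\Delta_te_t\le\Gamma$. Hence
\[
\E\sum_t\Delta_t^2\le\Gamma\qquad\text{and}\qquad\bar g^2\,\E\sum_te_t^2\le\kappa\Gamma .
\]
Part (a) now follows from Proposition~\ref{prop:red}.

For (b), fix a period. Let $e(i)=(a_t^*-\hat a_t)+(b_t^*-\hat b_t)q_i$, and let $\mathcal E'$ be the mean of $\bar p^2\bar g^2e(i)^2$ under the price distribution. By Cramer's rule, each $y_i$ is a combination of $y_{s_1}$ and $y_{s_2}$ with coefficients in $[-1,1]$. So
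\[
\frac{e(i)^2}{1+\gamma G_i}\le2\sum_{j=1}^2\frac{e(s_j)^2}{1+\gamma G_{s_j}}\le\frac{4\mathcal E'}{\bar p^2\bar g^2}.
\]
Thus $R_i-\hat R^*\le2\sqrt{(1+\gamma G_i)\mathcal E'}-G_i\le1/\gamma+\gamma\mathcal E'$ for every $i$. The other two terms of \eqref{eq:dec} are at most $1/\gamma$ and $\sqrt{\mathcal E'}\le1/\gamma+\gamma\mathcal E'$. With \eqref{eq:disc}, the total regret is at most $3T/\gamma+2\gamma\bar p^2\kappa\Gamma+\bar p\bar D$, as claimed.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lb}}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
All $o(\cdot)$ terms refer to $Q\to\infty$ and are uniform over policies and over $k$. Include the policy's random seed in the history, and let $\PP_0$ be the law of the history under the null. Put $\delta_t=1-p_t$. The regret under the null is $\frac12\E_0\sum_t\delta_t$. Let $c_1>0$ be a small constant, fixed in Step~5. Since $n\rho=K\sqrt n$, we may assume
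\begin{equation}\label{eq:null}
\E_0\sum_t\delta_t\le c_1n\rho .
\end{equation}

\emph{Step 1: an under-explored scale.} Let $h_k(\delta)=3\tau_k^{3/4}\delta^{1/4}\one\{\delta>\tau_k\}$, which is at most $1$ on $[0,1]$. Then
\[
\sum_k\mu_kh_k(\delta)^2=9\rho\sum_{k:\tau_k<\delta}\sqrt{\tau_k\delta}\le18\rho\delta .
\]
By \eqref{eq:null} and $n\rho^2=K^2$, at least half of the values of $k$ satisfy
\begin{equation}\label{eq:scale}
\mu_k\,\E_0\sum_th_k(\delta_t)^2\le36c_1K .
\end{equation}
Fix such a $k$, and abbreviate $\mu=\mu_k$, $\tau=\tau_k$ and $\bar h_t=h_k(\delta_t)$. It suffices to show that the regret, averaged over $v$, is at least $n\rho/64$.

\emph{Step 2: the slabs.} Define
\[
A_t=\{v:|u_t^\top v'-v_0|<\mu\},\qquad A_t'=\{v:|u_t^\top v'-v_0|\le\mu/2\}.
\]
By \eqref{eq:index}, the lift $\Delta_t(v)=g_0(y_t(p_t))-\frac12$ satisfies $0\le\Delta_t(v)\le\bar h_t\one_{A_t}(v)$. On $A_t'$ we have $y_t(1-3\tau)\ge4^{4k}$, so the price $1-3\tau$ earns at least $(1-3\tau)(\frac12+3\tau)\ge\frac12+\tau$. A price with $\delta_t\le\tau$ earns at most $\frac12$. So period $t$ has regret at least $\tau\one_{A_t'}\one\{\delta_t\le\tau\}$.

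Integrating over $v_0$ shows that $\PP(A_t)=\mu/16$, that $\PP(A_t')=\mu/32$, and that $v'$ is uniform given $A_t$. On $A_s\cap A_t$ we have $|(u_s-u_t)^\top v'|<2\mu$. Hence
\begin{equation}\label{eq:overlap}
\PP(A_s|A_t)\le\frac{4\mu}{\|u_s-u_t\|_\infty}\le4\mu Q\qquad(s\ne t).
\end{equation}
There are $O(j^{29})$ grid points at sup-distance $j/Q$ from $u_t$, so $\sum_{s\ne t}\|u_s-u_t\|_\infty^{-1}=O(n)$. As $n\mu\ge1$, the count $Y=\sum_t\one_{A_t'}$ satisfies
\begin{equation}\label{eq:moments}
\E Y=n\mu/32,\qquad\E Y^2\le C_1(n\mu)^2
\end{equation}
for a universal constant $C_1$.

\emph{Step 3: a stopped experiment.} Let $\chi_t=\one\{\mu\sum_{s\le t}\bar h_s^2\le K\}$. Starting from $\Lambda_0(v)=1$, define
\[
\tilde\Delta_t(v)=\chi_t\one\{\Lambda_{t-1}(v)<Q\}\Delta_t(v),\qquad
\Lambda_t(v)=\Lambda_{t-1}(v)\big(1+2\tilde\Delta_t(v)(2D_t-1)\big).
\]
Let $\tilde\PP$ be the joint law of $v$ and the history when $D_t$ has mean $\frac12+\tilde\Delta_t(v)$. Extend $\PP_0$ by drawing $v$ independently of the history. Then $\Lambda_t(v)$ is the density of $\tilde\PP$ with respect to $\PP_0$ up to time $t$. It never exceeds $2Q$, and it stays constant once it is at least $Q$. So $\tilde\PP$ agrees with the true joint law on the event $\mathcal G=\{\chi_n=1,\ \Lambda_n(v)<Q\}$.

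Write $\E_v$ for integration over the prior of $v$ with the history fixed, and put $Z_t=\E_v[\Lambda_{t-1}(v)|A_t]$. Then
\[
Z_t=1+\sum_{s<t}\phi_s(2D_s-1),\qquad \phi_s=2\E_v[\Lambda_{s-1}(v)\tilde\Delta_s(v)|A_t].
\]
Each $\phi_s$ is determined before $D_s$, and $0\le\phi_s\le8\mu Q^2\chi_s\bar h_s$ by \eqref{eq:overlap}. Therefore $\sum_s\phi_s^2\le64\mu Q^4K\le64K/Q$ on every path. Under $\PP_0$ the signs $2D_s-1$ are fair, so $\E_0\exp(\lambda(Z_t-1)-\frac{\lambda^2}2\sum_s\phi_s^2)\le1$ for all $\lambda$. It follows that
\[
\PP_0(Z_t>2)\le\zeta:=e^{-Q/(128K)} .
\]
The same bound holds for $Z=\E_v\Lambda_n(v)$, because $\PP(A_s)\le4\mu Q$. Note that $nQ\zeta=o(1)$. For any $[0,1]$-valued function $X$ of the history up to and including $p_t$, we obtain
\begin{equation}\label{eq:transfer}
\tilde\E[\one_{A_t}X]=\frac\mu{16}\E_0[Z_tX]\le\frac\mu8\big(\E_0X+Q\zeta\big).
\end{equation}

\emph{Step 4: stopping is unlikely.} By \eqref{eq:scale} and Markov's inequality, $\PP_0(\chi_n=0)\le36c_1$. So
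\[
\tilde\PP(\chi_n=0)=\E_0[Z\one\{\chi_n=0\}]\le72c_1+2Q\zeta .
\]
The Kullback--Leibler divergence of $\mathrm{Ber}(\frac12+\Delta)$ from $\mathrm{Ber}(\frac12)$ is at most $4\Delta^2$. The chain rule, \eqref{eq:transfer} and \eqref{eq:scale} give
\[
\mathrm{KL}(\tilde\PP\,\|\,\PP_0)\le4\sum_t\tilde\E[\one_{A_t}\bar h_t^2]\le18c_1K+o(1).
\]
By Markov's inequality, $\PP_0(\Lambda_n(v)\ge Q)\le1/Q$. Data processing for this event yields
\[
\tilde\PP(\Lambda_n(v)\ge Q)\log Q\le\mathrm{KL}(\tilde\PP\,\|\,\PP_0)+\log2 .
\]
As $K\le\log Q$, we conclude that $\tilde\PP(\mathcal G^c)\le90c_1+o(1)$.

\emph{Step 5: the regret.} By \eqref{eq:null}, $\sum_t\PP_0(\delta_t>\tau)\le c_1n\mu$. So \eqref{eq:transfer} gives $\sum_t\tilde\PP(A_t\cap\{\delta_t>\tau\})=o(n\mu)$. Restrict the bound of Step~2 to $\mathcal G$, where the true law equals $\tilde\PP$. By \eqref{eq:moments} and the Cauchy--Schwarz inequality, the regret is at least
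\[
\tau\Big(\E Y-\tilde\E[Y\one_{\mathcal G^c}]-o(n\mu)\Big)\ge n\rho\Big(\frac1{32}-\sqrt{90C_1c_1}-o(1)\Big).
\]
This is at least $n\rho/64$ when $c_1$ is small and $Q$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We use the following coupling fact twice. Suppose two Bernoulli environments have the same covariates, and their means in period $t$ differ by at most $\eta_t$ at every price. Then the laws of the histories are within $\sum_t\eta_t$ in total variation, and the regret of any price in period $t$ differs by at most $2\eta_t$.

\emph{Parameters.} Put $T_0=T/(d\log L)\ge C$, $Q=\lfloor(T_0\log T_0)^{1/30}\rfloor$ and $n=Q^{30}$. For large $C$,
\[
T_0\le\tfrac12T_0\log T_0\le n\le T_0\log T_0\le T/d .
\]
Let $B=\lfloor d/500\rfloor$ and $I=1+\lfloor\frac18\log_n(L/n)\rfloor$. Since $n\le L$, we have $\frac19\log_nL\le I\le\log_nL$. It follows that $BIn\le T$ and $225Bn\le L$.

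Let $\psi(u)$ list the $496$ monomials of degree at most two in $u\in[0,1]^{30}$, scaled so that $\|(\psi(u),p\psi(u))\|_2\le1$. Every index in the support of the base prior equals $(\psi(u_t),p\psi(u_t))^\top\vartheta$ for some vector $\vartheta$. Under the null $\vartheta=0$. Otherwise $\|\vartheta\|_2=O(4^{4k}/(\rho\mu_k))=O(Q^{25})$. So $\|\vartheta\|_2\le n$ for large $Q$.

\emph{Embedding.} Draw $\vartheta_{ji}$, for $j\le B$ and $i\le I$, independently from the base prior. We use $B$ blocks of $496$ covariate coordinates and two extra coordinates, which fit because $496B+2\le d$. On block $j$, let $\theta^*$ equal $\sum_{i\le I}n^{-4(i-1)}\vartheta_{ji}$. On the extra coordinates, let $\alpha^*=(n,0)$ and $\beta^*=(0,n)$. All other entries are zero.

Run the phases $(j,i)$ in lexicographic order, each for $n$ periods, and set $x_t=0$ afterwards. In period $t$ of phase $(j,i)$, the covariate is $n^{4(i-1)}\psi(u_t)$ on block $j$ and zero on the other blocks. Choose its two extra entries to cancel the contributions of $\vartheta_{j1},\dots,\vartheta_{j,i-1}$ to $a_t^*$ and $b_t^*$. These entries have magnitude at most $2n^{4(i-1)}$. The resulting index is
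\[
\sum_{i'\ge i}n^{-4(i'-i)}\big(\psi(u_t),p\psi(u_t)\big)^\top\vartheta_{ji'} .
\]
We have $\|\theta^*\|_2\le3n\sqrt B$ and $\|(x,px)\|_2\le5n^{4(I-1)}$. The product $L_0$ of these two bounds is at most $\sqrt{Ln}\cdot\sqrt{L/n}=L$. Rescale the parameter and the covariates so that the bounds become $\bar\theta$ and $1$, and use the link $g(y)=g_0(L_0y/\bar\theta)$. This leaves the demand unchanged, and $g$ is $\bar g$-Lipschitz.

\emph{Regret of one phase.} Fix $(j,i)$ and condition on all the other draws. The covariates up to the end of this phase do not depend on $\vartheta_{ji}$. Modify the environment by deleting $\vartheta_{ji}$ from the indices of earlier phases, and by deleting the terms $i'>i$ from the index of this phase. Since $g_0$ is $1$-Lipschitz, the changes in the means sum to at most $4n^{-2}$. By coupling, the expected regret of the phase changes by at most $8/n$.

In the modified environment, the earlier history is independent of $\vartheta_{ji}$, and the phase is exactly the base problem. By Lemma~\ref{lem:base} and $K=\Omega(\log n)$, the total expected regret is at least
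\[
BI\Big(c_0K\sqrt n-\frac8n\Big)=\Omega\big(d\log L\cdot\sqrt n\big)=\Omega\Big(\sqrt{dT\log L\,\log T_0}\Big).
\]

\emph{Smoothing.} Convolve $g$ with a narrow smooth probability kernel. Then mix the result with the function $y\mapsto\frac12+y/(4\bar\theta)$, giving the latter weight $T^{-3}$. The new link is smooth and $\bar g$-Lipschitz, and its derivative is at least $T^{-3}/(4\bar\theta)$. On $[-\bar\theta,\bar\theta]$ it takes values in $[0,1]$ and is within $T^{-2}$ of $g$. By coupling, the expected regret changes by at most $3$, which is absorbed when $C$ is large.

Finally, some realization of the $\vartheta_{ji}$ has at least the average regret. This realization fixes $\theta^*$ and the covariate sequence.
\end{proof}

\end{document}
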